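\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$\bigskip}

\begin{document}

\title{Attainable Rates of Convergence to Uniformity of Probability Density Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Staudte and Xia showed that repeated application of the probability density quantile (pdQ) mapping drives every bounded density to the uniform density. We determine the possible speeds. If all iterates exist and $\delta_n$ is the $L_2$ distance of the $n$th iterate from uniformity, then $\delta_{n-1}\delta_{n+1}\ge \delta_n^2/(1+\delta_n^2)$. For bounded sequences, and up to constant factors, we prove that there is no other constraint: every bounded positive solution of this inequality is comparable to the sequence $\delta_n$ of some monotone density. From the second iterate on, the same bounded sequences describe the Kullback--Leibler distance from uniformity. The proof rests on a converse to Pearson's skewness--kurtosis inequality, which identifies the variances along one-parameter exponential families up to an absolute constant factor. For smooth densities on the line we find the worst case with its exact constant. It is $(\ln n)/(2\alpha n)$ in the H\"older class of order $\alpha>0$ and $(s-1)(\ln\ln n)/(2n)$ in the Gevrey class of order $s>1$, and each bound is attained along a subsequence.
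\end{abstract}

{\em Keywords: exponential family; Gevrey class; Kullback--Leibler divergence; log-convexity; Pearson's inequality; rate of convergence}

\section{Introduction}\label{sec:intro}

\subsection{Background and summary}

The probability density quantile (pdQ) of \citet{S17} represents the shape of a location-scale family by a density on the unit interval. \citet{SX18} studied the iterates $f^{n*}$ of the pdQ mapping. They proved that the iterates, when they all exist, tend to the uniform density in every $L_r$ exactly when a certain ratio of moments tends to one, and that this always happens for bounded $f$ (their Theorems~2.4 and~2.5). These theorems give no rate. We ask what can be said about the $L_2$ distance $\delta_n$ of $f^{n*}$ from uniformity, beyond the fact that it tends to zero.

Some information can be read from other work. \citet[Theorem~2.9]{FMW16} show that $t\int f^t$ is log-concave in $t$ when $f$ is a log-concave density on the line, and this gives $\delta_n^2\le 1/\{n(n+2)\}$ for such $f$. Laplace's method gives the order $1/n$ for the usual smooth densities. As explained below, $\delta_n$ is governed by the variance along an exponential family, and \citet{BKR93,BKR99} study the families that are regular enough to have a normal or gamma limit. Without any regularity, $\delta_n$ is subject to the whole hierarchy of inequalities satisfied by Stieltjes moment sequences, such as the infinite log-convexity proved by \citet{WZ16}.

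Our main result, Theorem~\ref{thm:main}, says that for bounded sequences, and up to constant factors, only one of these inequalities matters. It describes all the rates of convergence to uniformity, and it gives a test that can be applied to any proposed rate. The work lies in constructing a density with a given rate, which may oscillate and may be exponentially small on some stretches. This is done through Theorem~\ref{thm:pearson}, a converse to the inequality of \citet{P16}. The closest earlier results of this kind that we know are those of \citet{EK56} and \citet{AD15}, who approximate log-convex functions within constant factors by power series. Their device of summing exponentiated tangent lines is one step of our proof. It controls a Laplace transform, whereas we must control the second derivative of its logarithm.

Section~\ref{sec:rates} contains these results and examples of their use. In Section~\ref{sec:smooth} we show that smoothness of $f$ forces a rate close to $1/n$, and we find the exact loss in each H\"older class and each Gevrey class of order $s>1$. Section~\ref{sec:summary} lists some questions that remain.

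\subsection{Definitions and moment formulas}\label{sec:defns}

Let $f$ be a square-integrable probability density on $\R$ with quantile function $Q$. Its pdQ is $f^*(u)=f(Q(u))/\int f^2$, $0<u<1$, and $f^{(n+1)*}=(f^{n*})^*$. Integrals involving $f$ are taken over $\{f>0\}$. We write $\|f\|$ for the essential supremum, and call $f$ bounded if $\|f\|<\infty$. Put $\mu_t=\int f^t$ for $t\ge1$. By \citet[Proposition~2.2]{SX18}, all the iterates exist if and only if every $\mu_t$ is finite. Then $f$ is said to be of {\em infinite $*$-order}, and
\[
\kappa_n:=\int_0^1 (f^{n*})^2=\frac{\mu_n\mu_{n+2}}{\mu_{n+1}^2},\qquad n\ge1 .
\]

\begin{definition}
For $f$ of infinite $*$-order and $n\ge1$, define $\delta_n,d_n\ge0$ by
\[
\delta_n^2=\int_0^1(f^{n*}-1)^2=\kappa_n-1,\qquad d_n^2=\int_0^1(f^{n*}-1)\ln f^{n*}.
\]
A bounded positive sequence $(a_n)_{n\ge1}$ is a {\em rate} if $\delta_n\asymp a_n$ for some such $f$.
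\end{definition}

Here $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The quantity $d_n^2$ is the symmetrized Kullback--Leibler divergence from the uniform density, so $d_n$ is the distance from uniformity in the sense of \citet{SX18}.

Let $U$ be uniform on $(0,1)$, let $X_t$ have density $f^t/\mu_t$, and put $\psi(t)=\ln\mu_t$. For any square-integrable density $g$ and Borel function $\varphi\ge0$ we have $\int_0^1\varphi(g^*)=\int\varphi(g/\int g^2)\,g$. By induction, $f^{n*}(U)$ has the law of $\mu_nf(X_n)/\mu_{n+1}$. Since $\psi'(t)=\E\ln f(X_t)$ for $t>1$, this gives
\begin{equation}\label{eq:delta}
\delta_n=\frac{\sd f(X_n)}{\E f(X_n)}\quad(n\ge1),\qquad d_n^2=\psi'(n+1)-\psi'(n)\quad(n\ge2),
\end{equation}
where $\sd$ denotes standard deviation. If $f$ is a.e.\ constant on $\{f>0\}$, all these distances vanish. Otherwise they are all positive, and we assume this from now on. Finally, $\psi$ is convex and $\mu_n^{1/n}\to\|f\|$, so
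\begin{equation}\label{eq:ratio}
\E f(X_n)=\mu_{n+1}/\mu_n\ \uparrow\ \|f\|\le\infty .
\end{equation}

\section{Rates of convergence to uniformity via exponential families}\label{sec:rates}

\subsection{Constraints on the distances from uniformity}

We begin with the elementary restrictions. Part (i) of the next proposition is the second-order case of the log-convexity in \citet[Theorem~2.3]{WZ16}, written in terms of $\delta_n$.

\begin{proposition}\label{prop:basic}
Let $f$ be of infinite $*$-order. Then
\begin{description}
\item{(i)} $\delta_{n-1}\delta_{n+1}\ge\delta_n^2/(1+\delta_n^2)$ for $n\ge2$;
\item{(ii)} $\sum\delta_n^2<\infty$ if and only if $f$ is bounded;
\item{(iii)} $\sum n\delta_n^2<\infty$ if and only if $f$ is bounded and $f=\|f\|$ on a set of positive measure.
\end{description}
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:basic}:} Put
\begin{equation}\label{eq:D}
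D_n:=\mu_{n+1}^2\delta_n^2=\mu_n\mu_{n+2}-\mu_{n+1}^2=\frac12\iint\{f(x)-f(y)\}^2\{f(x)f(y)\}^n\,dx\,dy .
\end{equation}
The Cauchy--Schwarz inequality gives $D_n\le(D_{n-1}D_{n+1})^{1/2}$, which is (i). By (\ref{eq:ratio}),
\[
\sum_{n\ge k}\ln\kappa_n=\ln(\|f\|\mu_k/\mu_{k+1}),\qquad k\ge1,
\]
and this proves (ii). For bounded $f$, summing over $k$ gives
\[
\sum_{n\ge1}n\ln\kappa_n=\lim_{N\to\infty}\ln(\|f\|^{N-1}/\mu_N)=-\ln\Prob\{f(X_1)=\|f\|\},
\]
which proves (iii). \eop

\subsection{Exponential families with prescribed variance}

Let $\lambda$ be a nonzero positive measure on $\R$ whose Laplace transform $M(t)=\int e^{tx}\lambda(dx)$ is finite on an open interval. The symbols $\E_t$ and $\Var_t$ refer to a variable $X$ with law $e^{tx}\lambda(dx)/M(t)$, so that $v(t):=\Var_tX=(\ln M)''(t)$. If this law is nondegenerate, with skewness $\gamma_1$ and excess kurtosis $\gamma_2$, then $(\ln v)''=(\gamma_2-\gamma_1^2)v$. Pearson's inequality $\gamma_2\ge\gamma_1^2-2$ therefore says that $V=2v$ satisfies
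\begin{equation}\label{eq:pearson}
(\ln V)''\ge -V .
\end{equation}
We shall prove that every positive solution of (\ref{eq:pearson}) is comparable to such a variance. The plan is to cut the interval at selected points, build a measure for each piece, and mix well-separated translates of these measures.

The first step is a form of the tangent construction of \citet{EK56}; see also \citet{AD15}. We include a proof of the version we need.

\begin{proposition}\label{prop:tangent}
Let $G$ be convex and continuously differentiable on a compact interval $I$. There are finitely many tangent lines $L_j$ to $G$, at points of $I$, such that $e^{G-1}\le\sum_je^{L_j}\le7e^G$ on $I$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:tangent}:} Let $R_s(t)=G(t)-G(s)-G'(s)(t-s)\ge0$. The set $\{t\in I:R_s(t)\le1\}$ is an interval and a neighbourhood of $s$ in $I$. Choose a minimal finite cover of $I$ by such intervals, given by points $s_1<\dots<s_m$, and let $L_j$ be the tangent at $s_j$. The lower bound follows at once.

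By minimality, no point lies in three of the chosen intervals. If $s'$ lies between $s$ and $t$, then
\begin{equation}\label{eq:super}
R_s(t)-R_s(s')-R_{s'}(t)=\{G'(s')-G'(s)\}(t-s')\ge0 .
\end{equation}
Hence $R_{s_j}(s_{j\pm2})>1$, for otherwise $s_{j\pm2}$ would lie in the intervals with indices $j$, $j\pm1$ and $j\pm2$. Fix $t$, and on each side of $t$ number the points $s_j$ outwards as $0,1,2,\dots$. By (\ref{eq:super}), the point numbered $k$ has $R_{s_j}(t)\ge\lfloor k/2\rfloor$. Thus $\sum_je^{-R_{s_j}(t)}\le4/(1-e^{-1})<7$. \eop

Next we treat one piece. In the rest of this subsection $\sigma=\sqrt V$, and all implied constants are absolute.

\begin{proposition}\label{prop:block}
There is an absolute constant $\eta\in(0,1/6]$ for which the following holds, with $B=3/\eta$. Let $V$ be a positive $C^2$ solution of (\ref{eq:pearson}) on an interval $I=[a,b]$ of length $\ell>0$, and suppose that
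\begin{equation}\label{eq:small}
\sigma(t)\min\{t-a,b-t\}\le\eta,\qquad t\in I .
\end{equation}
Call an endpoint $p$ {\em regular} if both $|V'(p)|/V(p)$ and $1/\ell$ are at most $2\sigma(p)/\eta$. Then there is a finitely supported positive measure $\lambda$ such that
\begin{description}
\item{(i)} $\Var_tX\asymp\E_tX^2\asymp V(t)$ on $I$;
\item{(ii)} if $b$ is regular, then $\lambda$ is supported in $(-\infty,B\sigma(b)]$, and $V(t)\ge V(b)e^{-B\sigma(b)(b-t)}$ on $I$;
\item{(iii)} if $a$ is regular, then $\lambda$ is supported in $[-B\sigma(a),\infty)$, and $V(t)\ge V(a)e^{-B\sigma(a)(t-a)}$ on $I$.
\end{description}
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:block}:} The implied constants in this proof do not depend on $\eta$. A translation of $t$ only reweights the atoms of $\lambda$, so we may assume that $0\in I$ and that $V$ is smallest at $0$. Then (\ref{eq:small}) at the midpoint of $I$ gives $\ell\sigma(0)\le2\eta$.

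We first show that $V\le2V(t)$ on the segment between $0$ and any $t\in I$. Let $s$ maximize $V$ on this segment. If $s$ is an end of the segment, the claim is clear. Otherwise $V'(s)=0$, and $(\ln V)''\ge-V(s)$ on the segment. By (\ref{eq:small}), the nearer end $p$ of the segment has $|p-s|\le\eta/\sigma(s)$. Hence $V(t)\ge V(p)\ge e^{-\eta^2/2}V(s)$, as required.

Define $P$ by $P''=V$ and $P(0)=P'(0)=0$. The bound just proved and (\ref{eq:small}) give
\begin{equation}\label{eq:Pprime}
|P'(t)|\le2\int_0^\infty\min\{2V(t),\eta^2u^{-2}\}\,du\le6\eta\,\sigma(t).
\end{equation}
So $W=e^P$ satisfies
\[
W\ge1,\qquad |W'|\le6\eta\,\sigma W,\qquad VW\le W''\le2VW .
\]

By (\ref{eq:pearson}), the function $G=\ln V+P$ is convex. Proposition~\ref{prop:tangent} gives a finite sum $T(t)=\sum_jc_je^{x_jt}$, with $c_j>0$ and $G'(a)\le x_j\le G'(b)$, such that
\begin{equation}\label{eq:T}
T\asymp VW\asymp W''\quad\text{on }I .
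\end{equation}
Replace every $x_j$ with $|x_j|<1/\ell$ by $1/\ell$. Since $|t|\le\ell$ on $I$, this changes each term by a factor between $e^{-2}$ and $e^2$, and (\ref{eq:T}) remains true. Let $\lambda$ be the sum of a unit mass at $0$ and masses $c_j/x_j^2$ at the points $x_j$. Then $M''=T$. As $|x_j|\ge1/\ell$ and $T(0)\asymp V(0)$, we also have
\[
0\le M(0)-1\le\ell^2T(0)\lesssim\eta^2,\qquad |M'(0)|\le\ell\,T(0)\lesssim\eta\,\sigma(0),\qquad \ell\,|M'(0)|\lesssim\eta^2 .
\]
Taylor's formula now gives, on $I$,
\[
M(t)=1+O(\eta^2)+\int_0^t(t-s)T(s)\,ds,\qquad W(t)=1+\int_0^t(t-s)W''(s)\,ds .
\]
The two integrals are nonnegative and comparable, so $M\asymp W$ when $\eta$ is small. Likewise $|M'|\lesssim\eta\,\sigma(0)+|W'|\lesssim\eta\,\sigma W$. Therefore
\[
\E_tX^2=M''/M\asymp V,\qquad(\E_tX)^2=(M'/M)^2\lesssim\eta^2V .
\]
Fixing $\eta$ small enough proves (i).

If $b$ is regular, then (\ref{eq:Pprime}) gives $G'(b)\le(2/\eta+6\eta)\sigma(b)\le B\sigma(b)$. Also $1/\ell\le B\sigma(b)$, so the support is as stated. On $[0,b]$ we have $P'\ge0$ and hence $(\ln V)'\le G'\le B\sigma(b)$. This gives the lower bound for $V$ on $[0,b]$, and it extends to $[a,0]$ because $V\ge V(0)$. If $a$ is regular, then in the same way $G'(a)\ge-B\sigma(a)$, and $(\ln V)'\ge G'\ge-B\sigma(a)$ on $[a,0]$. This gives (iii). \eop

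\begin{thm}\label{thm:pearson}
There is an absolute constant $C$ with the following property. For every positive $C^2$ solution $V$ of (\ref{eq:pearson}) on an open interval $\Theta\subseteq\R$, there is a nonzero positive measure whose Laplace transform $M$ is finite on $\Theta$ and satisfies
\[
C^{-1}V(t)\le(\ln M)''(t)\le C\,V(t),\qquad t\in\Theta .
\]
\end{thm}

\noindent{\bf Proof of Theorem~\ref{thm:pearson}:} Fix $\eta$ and $B$ as in Proposition~\ref{prop:block}. We first obtain the bounds on a compact interval $[a,b]\subset\Theta$.

\medskip
{\em Step 1: the partition.} Put $r=\eta/\sigma$, and let
\[
A=\{s\in[a,b]:\ r(s)\le r(t)+|t-s|\ \text{for all }t\in[a,b]\}.
\]
Choose a set $S\subseteq A\cap(a,b)$, possibly empty, that is maximal subject to the following condition: each $p\in S$ is at distance at least $r(p)/2$ from every other point of $S':=S\cup\{a,b\}$. The set $S$ is finite because $r$ is bounded away from zero on $[a,b]$.

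Let $s\in A\setminus S'$. By maximality, either $\dist(s,S')<r(s)/2$, or some $p\in S$ has
\[
|s-p|<r(p)/2\le\{r(s)+|s-p|\}/2 .
\]
In both cases $\dist(s,S')\le r(s)$, so this holds for every $s\in A$. Now take any $t\in[a,b]$, and let $s$ minimize $r(s)+|s-t|$ over $[a,b]$. The triangle inequality shows that $s\in A$, and so
\[
\dist(t,S')\le|t-s|+r(s)\le r(t).
\]
Write $S'=\{t_0<\dots<t_{m+1}\}$, $I_k=[t_k,t_{k+1}]$ and $\sigma_k=\sigma(t_k)$. We have shown that (\ref{eq:small}) holds on each $I_k$.

At $p\in S$, the definition of $A$ gives $|r'(p)|\le1$, that is, $|V'(p)|/V(p)\le2\sigma(p)/\eta$. The two intervals adjacent to $p$ have length at least $r(p)/2$. Thus each of $t_1,\dots,t_m$ is a regular endpoint of both its intervals.

\medskip
{\em Step 2: the mixture.} Let $\lambda_k$ be the measure given by Proposition~\ref{prop:block} for $I_k$, and let $\E_t^k$ and $\Var_t^k$ refer to it. Put $y_0=0$ and $y_k=y_{k-1}+4B\sigma_k$ for $1\le k\le m$. Define
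\[
M_k(t)=w_k\int e^{t(x+y_k)}\lambda_k(dx),\qquad M=\sum_{k=0}^mM_k,
\]
where the weights $w_k>0$ are chosen so that $M_k(t_k)=M_{k-1}(t_k)$ for $1\le k\le m$. By Proposition~\ref{prop:block}(ii) and (iii), the support of the $k$th translated measure lies at least $2B\sigma_k$ to the right of the preceding one. Hence
\begin{equation}\label{eq:gap}
\{\ln(M_k/M_{k-1})\}'\ge2B\sigma_k\quad\text{on }\R .
\end{equation}

Fix $t\in I_k$ and $j$ with $k<j\le m$, and put $u_i=\sigma_i(t_i-t)\ge0$ for $k<i\le m$. By (\ref{eq:gap}),
\begin{equation}\label{eq:mass}
M_j(t)\le M_k(t)\exp\Big(-2B\sum_{i=k+1}^ju_i\Big).
\end{equation}
On the support of $\lambda_j$ we have $x+B\sigma_j\ge0$, so $(x+B\sigma_j)^2$ is nondecreasing there. Its mean under $\E^j_s$ is therefore nondecreasing in $s$. At $s=t_j\ge t$ this mean is $\lesssim\sigma_j^2$, by Proposition~\ref{prop:block}(i). It follows that
\begin{equation}\label{eq:second}
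\E_t^j(X+y_j-y_k)^2\lesssim\Big(\sum_{i=k+1}^j\sigma_i\Big)^2\le\sigma_{k+1}^2\exp\Big(2\sum_{i=k+2}^j\frac{\sigma_i}{\sigma_{k+1}}\Big).
\end{equation}
For $k+2\le i\le m$, the points $t_i$ and $t_{k+1}$ both belong to $S$. Hence $t_i-t\ge\frac12\max\{r(t_i),r(t_{k+1})\}$, and
\[
2Bu_i\ge3\max\{1,\sigma_i/\sigma_{k+1}\}\ge1+2\sigma_i/\sigma_{k+1}.
\]
Also $\sigma_{k+1}^2e^{-2Bu_{k+1}}\le V(t)$, by Proposition~\ref{prop:block}(ii). Combining these facts with (\ref{eq:mass}) and (\ref{eq:second}) gives
\begin{equation}\label{eq:tails}
M_j(t)\lesssim e^{-|j-k|}M_k(t),\qquad M_j(t)\,\E_t^j(X+y_j-y_k)^2\lesssim e^{-|j-k|}M_k(t)V(t).
\end{equation}
The same argument with left and right interchanged proves (\ref{eq:tails}) for $j<k$. For $j=k$ it follows from Proposition~\ref{prop:block}(i).

Sum (\ref{eq:tails}) over $j$. We obtain $M(t)\asymp M_k(t)$, and the second moment of the tilted mixture about $y_k$ is $\lesssim V(t)$. Hence $(\ln M)''(t)\lesssim V(t)$. The variance of a mixture is at least the average of the variances of its components, so also
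\[
(\ln M)''(t)\ge\frac{M_k(t)}{M(t)}\Var_t^kX\gtrsim V(t).
\]

\medskip
{\em Step 3: the limit.} Apply Steps 1 and 2 to compact intervals that increase to $\Theta$ and contain a fixed point $t_*$ in their interiors. Translate each resulting measure $\lambda$ and multiply it by a constant so that $e^{t_*x}\lambda(dx)$ is a probability measure with mean zero. This does not change $(\ln M)''$. For each $t\in\Theta$ we then have, for all sufficiently large intervals,
\[
\ln M(t)\le C\int_{t_*}^t(t-s)V(s)\,ds .
\]
As $\Theta$ is open, these probability measures are tight, and the functions $x^ie^{(t-t_*)x}$, $i=0,1,2$, are uniformly integrable for each $t\in\Theta$. Along a weakly convergent subsequence, $M$, $M'$ and $M''$ therefore converge on $\Theta$ to a Laplace transform and its derivatives. The bounds pass to the limit. \eop

\subsection{Conditions for a sequence to be a rate}

Write $\Delta^2u_k=u_{k+1}-2u_k+u_{k-1}$. For $i<n<j$, the height of a sequence $u$ above its chord is
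\begin{equation}\label{eq:green}
u_n-\frac{(j-n)u_i+(n-i)u_j}{j-i}=-\sum_{k=i+1}^{j-1}\Gamma_{ij}(n,k)\,\Delta^2u_k,
\end{equation}
where $\Gamma_{ij}(n,k)=(\min\{n,k\}-i)(j-\max\{n,k\})/(j-i)$ is the discrete Green function.

\begin{thm}\label{thm:main}
For a bounded positive sequence $(a_n)_{n\ge1}$, the following statements are equivalent:
\begin{description}
\item{(i)} $(a_n)$ is a rate;
\item{(ii)} $a_n\asymp b_n$ for a positive sequence satisfying $b_{n-1}b_{n+1}\ge b_n^2/(1+b_n^2)$, $n\ge2$;
\item{(iii)} there is a constant $C>0$ such that, whenever $1\le i<n<j$,
\begin{equation}\label{eq:test}
\ln a_n-\frac{(j-n)\ln a_i+(n-i)\ln a_j}{j-i}\le C+C\sum_{k=i+1}^{j-1}\Gamma_{ij}(n,k)\,a_k^2\,;
\end{equation}
\item{(iv)} some density of infinite $*$-order has $d_n\asymp a_n$ for $n\ge2$.
\end{description}
When they hold, $a_{n+1}\asymp a_n$. Moreover, the same densities satisfy (i) and (iv), and one of them is a positive nondecreasing density on $(0,1)$.
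\end{thm}

\noindent{\bf Remark} By Proposition~\ref{prop:basic}(ii), the rates of bounded densities are exactly the square-summable sequences that satisfy these conditions. Thus, up to constant factors, parts (i) and (ii) of that proposition are all that can be said about $\delta_n$ for a general bounded density.

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:main}:} (i) $\Rightarrow$ (ii): Take $b_n=\delta_n$ in Proposition~\ref{prop:basic}(i).

(ii) $\Rightarrow$ (iii): We have $-\Delta^2\ln b_k\le\ln(1+b_k^2)\lesssim a_k^2$, and $\ln a_n-\ln b_n$ is bounded. Now use (\ref{eq:green}).

(iii) $\Rightarrow$ (i): Choose $(p_n)$ with $\Delta^2p_n=Ca_n^2$ for $n\ge2$. By (\ref{eq:green}) and (\ref{eq:test}), the sequence $u_n=\ln a_n+p_n$ exceeds each of its chords by at most $C$. Its greatest convex minorant $\bar u$ is given at $n$ by the infimum of $u_n$ and the values at $n$ of all chords with $i<n<j$. So $u_n-C\le\bar u_n\le u_n$. Put $h_n=2(\bar u_n-p_n)$. Then, for some $K>0$,
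\begin{equation}\label{eq:h}
e^{h_n}\asymp a_n^2,\qquad\Delta^2h_n\ge-Ke^{h_n}\quad(n\ge2).
\end{equation}

We claim that the increments $s_n=h_{n+1}-h_n$ are bounded. Let $L=K\sup_ne^{h_n}$, which is finite. Suppose that $s_n\ge1+2L$. If $j>n$ and $s_n,\dots,s_{j-1}\ge1$, then comparison with a geometric series gives
\[
s_j\ge s_n-K\sum_{k=n+1}^je^{h_k}\ge s_n-2L\ge1 .
\]
By induction $h_j\to\infty$, which is impossible. Suppose instead that $s_n\le-1-2L$. If $1\le j<n$ and $s_{j+1},\dots,s_n\le-1$, then
\[
s_j\le s_n+K\sum_{k=j+1}^ne^{h_k}\le s_n+2L\le-1 .
\]
By downward induction $s_n\ge s_1-2L$. This proves the claim, and hence that $a_{n+1}\asymp a_n$.

Interpolate $(h_n)$ linearly, continue the interpolant to $(-\infty,1]$ with slope $s_1$, and convolve it with a smooth probability density $\phi$ supported in $[-1,1]$. Call the result $h$. By the claim, $h(t)-h_n$ is uniformly bounded for $|t-n|\le2$. Hence (\ref{eq:h}) gives, for some $K'>0$,
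\[
h''(t)=\sum_{n\ge2}\phi(t-n)\,\Delta^2h_n\ge-K'e^{h(t)},\qquad t\in\R .
\]
Thus $V=K'e^h$ satisfies (\ref{eq:pearson}) on $\R$, and $V(t)\asymp a_n^2$ for $t\in[n,n+2]$. Take the measure given by Theorem~\ref{thm:pearson}, normalize it to be a probability measure, and let $q$ be its quantile function. Then
\begin{equation}\label{eq:density}
f(u)=e^{q(u)}/M(1),\qquad0<u<1,
\end{equation}
is a positive nondecreasing density with $\mu_t=M(t)/M(1)^t<\infty$. So $\psi''=(\ln M)''\asymp V$, and
\begin{equation}\label{eq:kappa}
\ln\kappa_n=\int_{-1}^1(1-|s|)\,\psi''(n+1+s)\,ds
\end{equation}
is comparable to $a_n^2$. Since $(a_n)$ is bounded, $\delta_n^2=\kappa_n-1\asymp a_n^2$.

(i) $\Leftrightarrow$ (iv): Convexity of $\psi$ and (\ref{eq:delta}) give, for $n\ge2$,
\begin{equation}\label{eq:compare}
\ln\kappa_n\le d_n^2+d_{n+1}^2,\qquad d_n^2\le\ln\kappa_{n-1}+\ln\kappa_n .
\end{equation}
So a density satisfying either (i) or (iv) has bounded $\delta_n$, and it is enough to show that then $d_n\asymp\delta_n$ for $n\ge2$. The sequence $(\delta_n)$ is itself a rate, so $\delta_{n+1}\asymp\delta_n$ by what we have proved. Now (\ref{eq:compare}) gives $d_n\lesssim\delta_n$. For the reverse bound let $Y=f^{n*}(U)$, so that $\E Y=1$, $\E Y^2=\kappa_n$ and $\E Y^3=\kappa_n^2\kappa_{n+1}$. Since $(y-1)^2/(y+1)\le(y-1)\ln y$ for $y>0$, the Cauchy--Schwarz inequality gives
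\[
\delta_n^4\le d_n^2\,\E\{(Y-1)^2(Y+1)\}=d_n^2\,(\delta_n^2+\delta_n^4+\kappa_n^2\delta_{n+1}^2)\lesssim d_n^2\,\delta_n^2 .
\]
Hence $\delta_n\lesssim d_n$. \eop

\subsection{Examples of rates}

\subsubsection*{Example 1: Log-convex sequences.}
Every bounded positive log-convex sequence satisfies Theorem~\ref{thm:main}(ii). So $1/\ln(n+1)$ is a rate, and so is $n^{-\gamma}$ for every $\gamma>0$. The latter is the rate of a bounded density exactly when $\gamma>1/2$. For $\gamma>0$, the sequence $\exp(-n^\gamma)$ is a rate exactly when $\gamma\le1$, since a rate must have $a_{n+1}\asymp a_n$.

The constant sequence is also a rate, so the iterates need not converge to uniformity at all, a point left open by \citet[Section~2.2]{SX18}. This particular case already follows from the known invariance of the lognormal law, up to scale, under size biasing; see \citet{AGK19}. Indeed, if $\Phi$ is the standard normal distribution function, then $f(u)=\exp\{\Phi^{-1}(u)-1/2\}$ has $\kappa_n=e$ for all $n$.

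\subsubsection*{Example 2: Oscillating exponents.}
Let $0<\varepsilon<\gamma$ and $0<\theta<1$. We show that
\[
a_n=n^{-\gamma+\varepsilon\cos(n^\theta)}\quad\text{is a rate if and only if}\quad\gamma+\theta\le1 .
\]
Put $y(t)=\varepsilon\cos(t^\theta)\ln t$ and $h(t)=y(t)-\gamma\ln t$, so that $\ln a_n=h(n)$. Then $h'$ is bounded on $[1,\infty)$ and, as $t\to\infty$,
\[
-h''(t)=\theta^2t^{2\theta-2}\{y(t)+o(1)\},\qquad e^{2h(t)}=t^{-2\gamma}e^{2y(t)} .
\]
If $\gamma+\theta\le1$, the inequality $y+1\le2e^{2y}$ gives $-h''\lesssim e^{2h}$. So $-\Delta^2\ln a_n\lesssim a_n^2$, and (\ref{eq:test}) follows from (\ref{eq:green}).

If $\gamma+\theta>1$, choose $c\in(0,1/2)$ with $2c\varepsilon<\gamma+\theta-1$. There are intervals $[i,j]$ with integer ends, with $i$ arbitrarily large and $j-i$ even and comparable to $i^{1-\theta}$, on which $c\le\cos(t^\theta)\le2c$. At the midpoint $n$ of such an interval, the left side of (\ref{eq:test}) is $\gtrsim\ln i$. The sum on the right is $\lesssim i^{2-2\theta-2\gamma+4c\varepsilon}$, which tends to zero. So (\ref{eq:test}) fails.

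For instance, with $\gamma=3/4$ and $\varepsilon=1/8$ the sequence moves between the orders $n^{-7/8}$ and $n^{-5/8}$. It is the rate of a bounded density if $\theta\le1/4$, and of no density if $\theta>1/4$.

\subsubsection*{Example 3: Bounded densities have no common rate.}
Let $n_1<n_2<\cdots$ be any positive integers. Let $\lambda$ be the law of $\sum_{k\ge1}2^{-k}\xi_k$, where the $\xi_k$ are independent Bernoulli variables with means $1/\{1+\exp(2^{-k}n_k)\}$. The density (\ref{eq:density}) then lies between $1/e$ and $e$. Tilting preserves independence, and for $t\in[n_k,n_k+2]$ the tilted mean of $\xi_k$ lies in $[1/2,e/(1+e)]$. So $\psi''\gtrsim4^{-k}$ there, and $\delta_{n_k}\gtrsim2^{-k}$ by (\ref{eq:kappa}). As the $n_k$ may grow arbitrarily fast, no sequence $\varepsilon_n\to0$ gives $\delta_n=O(\varepsilon_n)$ for all bounded densities.

\subsubsection*{Example 4: The constant factors are needed.}
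Let $h$ be the piecewise linear interpolant of $\sqrt t$ at the points $4^k$, $k\ge0$, and let $a_n^2=e^{-h(n)}$. This sequence is log-convex, so it is a rate. We show that no density has $\delta_n/a_n\to c\in(0,\infty)$.

For such a density, Proposition~\ref{prop:basic}(iii) shows that $\mu_n/\|f\|^n$ has a positive limit. Hence $D_n\sim c'\|f\|^{2n}a_n^2$ for some $c'>0$. By (\ref{eq:D}), $D_n=\int y^n\pi(dy)$ for a measure $\pi$ on $(0,\infty)$. The unit vectors $v_n=y^{n/2}/\sqrt{D_n}$ in $L_2(\pi)$ have $\langle v_i,v_j\rangle=D_{(i+j)/2}/\sqrt{D_iD_j}$ when $i+j$ is even. Let $n=4^k\to\infty$. Since $h$ is linear on $[n/2,n]$ and on $[n,3n/2]$, both $\langle v_{n/2},v_n\rangle$ and $\langle v_n,v_{3n/2}\rangle$ tend to one. But $\langle v_{n/2},v_{3n/2}\rangle\sim e^{-\sqrt n/12}\to0$, which contradicts the triangle inequality.

\section{Rates for smooth densities}\label{sec:smooth}

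Example 3 shows that a common upper bound on the rate requires more than boundedness of $f$. We now find the best such bounds under the usual smoothness assumptions.

\subsection{Bounds for H\"older and Gevrey classes}

\begin{definition}
For $\alpha>0$, let $p$ be the largest integer less than $\alpha$. The {\em H\"older class} ${\cal H}^\alpha$ consists of the functions on $\R$ whose derivatives of orders $0,\dots,p$ are bounded and whose $p$th derivative is uniformly H\"older continuous with exponent $\alpha-p$. For $s>1$, the {\em Gevrey class} ${\cal G}^s$ consists of the smooth functions $g$ on $\R$ with $\sup|g^{(j)}|\le K^{j+1}(j!)^s$ for some $K$ and all $j\ge0$.
\end{definition}

\begin{thm}\label{thm:upper}
Let $f$ be a probability density.
\begin{description}
\item{(i)} If $f\in{\cal H}^\alpha$, $\alpha>0$, then $\displaystyle\limsup_{n\to\infty}\frac{n\,\delta_n}{\ln n}\le\frac1{2\alpha}$.
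\item{(ii)} If $f\in{\cal G}^s$, $s>1$, then $\displaystyle\limsup_{n\to\infty}\frac{n\,\delta_n}{\ln\ln n}\le\frac{s-1}2$.
\end{description}
\end{thm}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:} Put $\zeta=\ln(\|f\|/f)\ge0$, $Z_n=\zeta(X_n)$ and $N_n=\int e^{-n\zeta}$. The function $e^{-z}$ has Lipschitz constant one on $[0,\infty)$, so (\ref{eq:delta}) and (\ref{eq:ratio}) give
\begin{equation}\label{eq:sdZ}
\delta_n\le\{1+o(1)\}\sd Z_n .
\end{equation}
For $n\ge2$ let $z_n=\ln(N_1/N_n)/(n-1)\ge0$. Then
\[
\Prob(Z_n>z)\le(N_1/N_n)e^{-(n-1)z}=e^{-(n-1)(z-z_n)} .
\]
Write $Z_n=\min\{Z_n,z_n\}+(Z_n-z_n)_+$. The first term lies in $[0,z_n]$, and the second has second moment at most $2/(n-1)^2$. Hence
\begin{equation}\label{eq:free}
\sd Z_n\le\frac{\frac12\ln(N_1/N_n)+\sqrt2}{n-1}.
\end{equation}

Being integrable and uniformly continuous, $f$ tends to zero at infinity. So its modes, the points where $f=\|f\|$, form a nonempty compact set. Call a mode {\em flat} if the derivatives of $f$ of orders $1,\dots,p$ in case (i), or of all positive orders in case (ii), vanish there. When $p=0$ every mode is flat.

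Suppose first that no mode is flat. By Taylor's theorem, near each mode $x_0$ we have $\zeta(x)\asymp|x-x_0|^{k}$ for a positive integer $k$ depending on $x_0$. The modes are therefore isolated and finite in number. With $k$ now the largest of these integers,
\[
N_n\gtrsim n^{-1/k},\qquad\int\zeta^2e^{-n\zeta}\lesssim n^{-2-1/k} .
\]
Here we use that $\zeta\ge\varepsilon>0$ outside fixed neighbourhoods of the modes, so that this region contributes at most $N_1\sup_{z\ge\varepsilon}z^2e^{-(n-1)z}$ to the last integral. Thus $\E Z_n^2\lesssim n^{-2}$, and $\delta_n\lesssim1/n$.

Suppose next that $x_0$ is a flat mode. In case (i), $\|f\|-f(x)\lesssim|x-x_0|^\alpha$. So $\|f\|-f\lesssim1/n$ on an interval of length $n^{-1/\alpha}$, and $N_n\gtrsim n^{-1/\alpha}$. In case (ii), Taylor's theorem gives, for every $j\ge1$,
\[
\|f\|-f(x)\le K^{j+1}(j!)^{s-1}|x-x_0|^j\le K\,(Kj^{s-1}|x-x_0|)^j .
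\]
Take $j=\lceil\ln n\rceil$. The right side is at most $K/n$ when $|x-x_0|\le j^{1-s}/(eK)$, so $N_n\gtrsim(\ln n)^{1-s}$. In each case the result follows from (\ref{eq:sdZ}) and (\ref{eq:free}). \eop

\subsection{Examples attaining the bounds}

The extremal densities are towers of ever narrower plateaus. At certain times $n$, the law of $X_n$ is shared equally between two neighbouring plateaus. Nested wells of a similar kind were used by \citet{vER07} to obtain Gibbs measures that fail to converge as the temperature tends to zero.

\begin{thm}\label{thm:sharp}
For every $\alpha>0$ and every $s>1$, equality holds in the corresponding part of Theorem~\ref{thm:upper} for some symmetric unimodal density with compact support.
\end{thm}

\noindent{\bf Proof of Theorem~\ref{thm:sharp}:} By a {\em plateau} we mean a smooth even function $H$, nonincreasing on $[0,\infty)$, with $H=1$ on $[0,1]$, $0<H<1$ on $(1,2)$ and $H=0$ on $[2,\infty)$. For every $\tau>1$ there is a plateau with
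\begin{equation}\label{eq:plateau}
\sup|H^{(j)}|\le C_\tau(j!)^\tau,\qquad j\ge0 .
\end{equation}
Indeed, take $-H'$ proportional to $\exp\{-(x-1)^{-c}-(2-x)^{-c}\}$ on $(1,2)$. This is the standard bump function of Gevrey order $1+1/c$, and it gives (\ref{eq:plateau}) as soon as $1+1/c<\tau$.

For a continuous nonzero $g\ge0$ supported in $[-2,2]$, let $\delta_n(g)$ be the value of $\delta_n$ for the density $g/\int g$. For fixed $n$, it is continuous in $g$ with respect to uniform convergence.

\medskip
{\em Step 1: adding a plateau.} Let such a $g$ be even and nonincreasing on $[0,\infty)$, and let its maximum $m$ be attained exactly on $[-v,v]$, where $v>0$. Fix a plateau $H$, and let $w=w_n\to0$ with $\ln(1/w)=O(\ln n)$. Define $z=z_n$ by $(1+z/m)^n=v/w$, so that $z\sim m\ln(1/w)/n$. Put
\[
\tilde g_n(x)=g(x)+zH(x/w).
\]
For large $n$ we have $2w<v$, and $\tilde g_n$ has the properties assumed of $g$, with $w$ in place of $v$.

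The integral of $(\tilde g_n/m)^n$ is $2v$ over $|x|\le w$, and $2v-4w$ over $2w\le|x|\le v$. Over the rest of the line it is
\[
2v\int_1^2\Big(\frac{m+zH(x)}{m+z}\Big)^ndx+\int_{|x|>v}(g/m)^n .
\]
This tends to zero by dominated convergence, because $z\to0$ and $nz\to\infty$. So under the density proportional to $\tilde g_n^{\,n}$, the function $\tilde g_n$ takes each of the values $m$ and $m+z$ with probability tending to $1/2$. Its standard deviation is thus at least $\{1/2-o(1)\}z$, and its mean is at most $m+z$. By (\ref{eq:delta}),
\begin{equation}\label{eq:lower}
\delta_n(\tilde g_n)\ge\Big\{\frac12-o(1)\Big\}\frac{\ln(1/w)}n .
\end{equation}

\medskip
{\em Step 2: the size of the added term.} In the H\"older case, use the usual norm of ${\cal H}^\alpha$, and take $w=n^{-\beta}$ with $0<\beta<1/\alpha$. The norm of $zH(\cdot/w)$ is $\lesssim zw^{-\alpha}$, which tends to zero.

In the Gevrey case, use the norm $\sup_{j\ge0}\sup|g^{(j)}|/(j!)^s$, and take $w=(\ln n)^{-\beta}$ with $0<\beta<s-1$. Choose $\beta'\in(\beta,s-1)$ and a plateau satisfying (\ref{eq:plateau}) with $\tau=s-\beta'$. From $x^j/j!\le e^x$, with $x=w^{-1/\beta'}$, we get
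\[
w^{-j}\le(j!)^{\beta'}\exp\{\beta'(\ln n)^{\beta/\beta'}\}.
\]
So the norm of $zH(\cdot/w)$ is at most $zn^{o(1)}$, which again tends to zero.

\medskip
{\em Step 3: iteration.} In the H\"older case put $\beta_\infty=1/\alpha$ and $\rho_n=(\ln n)/n$. In the Gevrey case put $\beta_\infty=s-1$ and $\rho_n=(\ln\ln n)/n$. Take $\beta_k\in(0,\beta_\infty)$ with $\beta_k\to\beta_\infty$, and let $g_0$ be a plateau of finite norm. Given $g_{k-1}$, apply Steps 1 and 2 with $\beta=\beta_k$ and a large $n=n_k$, exceeding the earlier choices, to obtain $g_k$. If $n_k$ is large enough, then $g_k-g_{k-1}$ has norm at most $2^{-k}$, and
\[
\delta_{n_i}(g_k)>(\beta_i/2-1/i)\,\rho_{n_i},\qquad1\le i\le k .
\]
For $i=k$ this follows from (\ref{eq:lower}), and for $i<k$ it follows by continuity from the strict inequalities for $g_{k-1}$.

The functions $g_k$ converge in norm, and hence uniformly, to a symmetric unimodal function $g$ in the required class, supported in $[-2,2]$. It satisfies $\delta_{n_i}(g)\ge(\beta_i/2-1/i)\rho_{n_i}$ for every $i$. Together with Theorem~\ref{thm:upper}, this shows that $f=g/\int g$ has $\limsup\delta_n/\rho_n=\beta_\infty/2$. \eop

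\section{Summary and Discussion}\label{sec:summary}

Among bounded sequences, and up to constant factors, a single three-term inequality describes the distances of the iterated pdQs from uniformity. The answer is the same for the $L_2$ distance and, from the second iterate on, for the Kullback--Leibler distance. The rate also carries information about $f$. Its square-summability detects boundedness, and convergence of $\sum n\delta_n^2$ detects a flat top. Smoothness restricts the rate sharply, but even a Gevrey density may fail to have the order $1/n$ that holds for all log-concave densities.

Theorem~\ref{thm:pearson} does not refer to pdQs. It shows that an inequality involving only four moments determines, within an absolute factor, how the variance can change along a one-parameter exponential family. We have not tried to find the best factor, and Example 4 shows that comparability cannot be improved to asymptotic equality in Theorem~\ref{thm:main}.

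Two further questions are not settled here. Theorem~\ref{thm:main} covers every case of $L_2$ convergence to uniformity, but it does not describe the unbounded sequences $\delta_n$. Also, the density (\ref{eq:density}) need not be continuous. Within a given smoothness class we have found the worst case, and a full description of the rates in that class remains open.

\end{document}
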